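# The Weakest Stable Relaxation of Coordination Control for Prefix-Closed Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far conditional controllability and conditional normality can be relaxed without losing either realization by local supervisors or the existence of supremal sublanguages. We consider prefix-closed conditionally decomposable specifications, the standard coordinator, and supervisors that disable only observable events. Among the relaxations that are stable, that is, preserved when switched-off devices are attached to the subsystems, there is a weakest one. It is strictly weaker than the relaxation of Komenda, Masopust, and van Schuppen. For two subsystems, a closed formula gives the most permissive stable synthesis method that is monotone in the specification and extends the original framework. For three subsystems, no most permissive such method exists in general. If the coordinator events are observable, no proper stable relaxation can always be computed by local synthesis followed by a restriction on the coordinator alphabet. Finally, whether the known relaxation is the weakest one for a given plant is decidable under full observation and undecidable under partial observation.

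## 1. Introduction

We study supervisory control [12] of modular discrete-event systems with a coordinator. In coordination control [6, 3, 4], a global specification is decomposed with the help of a coordinator alphabet, and each subsystem is supervised together with the coordinator. The theory rests on two facts. Conditionally controllable and conditionally normal specifications can be realized by local supervisors, and every specification has a supremal sublanguage with these properties.

Komenda, Masopust, and van Schuppen [1] showed that both facts survive when the conditions on the coordinator alphabet are dropped. In [2], they observed that local supervisors can realize still more languages, and suggested looking for further relaxations and for better synthesis methods. The class of all realizable languages will not do, because it has no supremal sublanguages in general. We therefore ask where the process of relaxation ends.

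We answer this question for prefix-closed specifications and for supervisors that disable only observable events. The latter is no restriction if all controllable events are observable. We call a relaxation or a method *stable* if it loses nothing when the subsystems are equipped with additional devices that stay switched off. The frameworks and procedures of [1, 2] are stable. Our results are the following.

1. There is a weakest stable relaxation (Corollary 9). It exempts from the conditions of [1] the words that a subsystem cannot prevent on its own. If each subsystem has an idle event, it is the weakest relaxation outright (Theorem 7).
2. Every stable monotone method that extends the original framework is dominated by an explicit product of local supervisors (Theorem 11). For two subsystems, this gives a most permissive such method, which strictly improves the procedures of [1, 2]. For three subsystems, there need not be one.
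3. Enlarging the coordinator alphabet can harm every monotone method that extends the original framework (Proposition 14).
4. For observable coordinator events, the original framework is the only stable one whose suprema can always be computed by local synthesis and a postponed restriction on the coordinator alphabet (Theorem 15).
5. For a fixed plant, the maximal relaxations have a normal form (Theorem 5). Whether all relaxations are contained in that of [1] is decidable under full observation, but not under partial observation (Theorem 16).

The closest earlier work is [2]. It characterizes realizable languages by infimal superlanguages, which we use in Proposition 2, and it proposes the product of the local supremal supervisors as a synthesis method. Conditions under which modular synthesis reaches the centralized optimum are studied in [7], and maximal decentralized solutions in [9]. Letting one subsystem prevent the failures of another is the idea of assume-guarantee synthesis, see [8]. Our results instead bound all monotone methods at once. In this respect they resemble the theorems of social choice in which monotonicity forces a dictator [10].

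The paper is organized as follows. Section 2 fixes the notation. Section 3 describes the possible frameworks and identifies the weakest stable one. Section 4 treats distributed computation and decidability, and gives examples. Section 5 concludes the paper. Two auxiliary lemmas are proved in the appendix.

## 2. Preliminaries and definitions

We use the standard notions of [14]. The prefix closure of $X$ is $\overline X$, and $\parallel$ is the synchronous product.

**Plants.** A *plant* $G$ consists of generators $G_1,\dots,G_n$, $n\ge2$, over alphabets $\Sigma_1,\dots,\Sigma_n$, and three subsets of $\Sigma=\bigcup_i\Sigma_i$: the controllable events $\Sigma_c$, the observable events $\Sigma_o$, and a possibly empty coordinator alphabet $\Sigma_k$ containing all shared events. The indices $i,j$ range over $1,\dots,n$, while $k$ refers to the coordinator. The natural projections onto $\Sigma_k$, $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$, and $\Sigma_o$ are denoted by $P_k$, $P_{i+k}$, and $Q$, whatever their domain.

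The coordinator is the standard one, $G_k=\,\parallel_i P_k(G_i)$. We put
$$L_k=L(G_k),\qquad L_i=L(G_i\parallel G_k),\qquad L=\,\parallel_i L(G_i).$$
Then $L=\,\parallel_i L_i$ and $P_k(L_i)=L_k$. A word $s\in L_i$ with $P_k(s)=t$ is a *lift* of $t$.

For $Y\subseteq\Sigma_{i+k}^*$ and $T\subseteq\Sigma_k^*$, we have $Y\parallel T=\{s\in Y\mid P_k(s)\in T\}$. Local words with the same projection onto $\Sigma_k$ can be interleaved. Hence, if $K=\,\parallel_iY_i$ with $Y_i\subseteq\Sigma_{i+k}^*$, then
$$P_k(K)=\bigcap_iP_k(Y_i),\qquad P_{i+k}(K)=Y_i\parallel P_k(K).\tag{1}$$

**Specifications.** For $K\subseteq L$, write $K_i=P_{i+k}(K)$ and $K_k=P_k(K)$. A *specification* is a prefix-closed $K\subseteq L$ that is conditionally decomposable, that is, $K=\,\parallel_iK_i$. It may be empty or nonregular. Every product of prefix-closed languages $Y_i\subseteq L_i$ is a specification.

The *join* of specifications $K^\alpha$ is $\bigvee_\alpha K^\alpha=\,\parallel_i\bigcup_\alpha K_i^\alpha$. It is the least specification containing them all. By (1), its projections are the unions of their projections.

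**Admissible languages.** A sublanguage $V$ of $L_i$ is *admissible* if it is prefix-closed, controllable, and normal. The last two conditions mean that $V(\Sigma\setminus\Sigma_c)\cap L_i\subseteq V$ and $Q^{-1}Q(V)\cap L_i=V$. The same definition applies to $L_k$.

Let $E=\Sigma_c\cap\Sigma_o$. The nonempty admissible sublanguages of $L_i$ are the closed loops of the supervisors for $G_i\parallel G_k$ that disable only events of $E$. A specification is *achievable* if it is a product of admissible languages $V_i\subseteq L_i$. The empty language is achievable and represents failure of the synthesis.

Let $d(x)$ be the longest prefix of $Q(x)$ that ends with an event of $E$, or $\varepsilon$ if there is none. By Lemma 17, the least admissible superlanguage of $X\subseteq L_i$ is
$$X^\downarrow=\{x\in L_i\mid d(x)\text{ is a prefix of }Q(s)\text{ for some }s\in X\},\tag{2}$$
and likewise in $L_k$. In particular, $\downarrow$ commutes with unions. The greatest admissible sublanguage of $X$ is denoted by $\operatorname{supCN}(X)$. We also use
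$$U_i=\{\varepsilon\}^\downarrow=\{x\in L_i\mid x\text{ contains no event of }E\},$$
$$V_i^x=\{s\in L_i\mid d(x)\text{ is not a prefix of }Q(s)\}.$$
Thus $U_i$ consists of the words that the $i$th supervisor cannot prevent, and $V_i^x$ is the greatest admissible language not containing $x$.

**The known frameworks.** Let $\mathcal R$ be the class of specifications $K$ for which all $K_i$ are admissible. These are the relaxed conditionally controllable and conditionally normal specifications of [1]. Let
$$\mathcal O=\{K\in\mathcal R\mid K_k\text{ is admissible}\}.$$
By transitivity of controllability and normality [5, Lemma 3], $\mathcal O$ is the class of the original framework [3, 4].

## 3. Frameworks of coordination control

We first make precise what it means to relax the original framework while keeping its two basic properties.

**Problem 1 (Relaxation problem).** A *framework* for a plant is a class $\mathcal C\supseteq\mathcal O$ of achievable specifications such that every specification $K$ has a greatest sublanguage in $\mathcal C$, denoted by $\sup\mathcal C(K)$. The aim is to determine the largest frameworks.

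The existence of these suprema is equivalent to closure of $\mathcal C$ under arbitrary joins. Indeed, the greatest member below a join of members must equal that join. Conversely, the join of all members below $K$ is contained in $K$.

The *excess* of a specification $K$ in the $i$th subsystem is $\Delta_i(K)=K_i^\downarrow\setminus K_i$. Thus $K\in\mathcal R$ if and only if all excesses are empty. The following is a form of [2, Proposition 1].

**Proposition 2.** *A specification $K$ is achievable if and only if*

(a) *$P_k(\Delta_i(K))\cap K_k=\emptyset$ for all $i$, and*

(b) *$\bigcap_iP_k(\Delta_i(K))=\emptyset$.*

*Proof.* If $K=\,\parallel_iV_i$ with admissible $V_i$, then $K\subseteq\,\parallel_iK_i^\downarrow\subseteq\,\parallel_iV_i=K$. Hence $K$ is achievable if and only if $K=\,\parallel_iK_i^\downarrow$. By (1), this means that $K_i^\downarrow\parallel K_k=K_i$ for all $i$ and $\bigcap_iP_k(K_i^\downarrow)=K_k$. The first condition is (a). Given (a), the second is (b). ∎

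We often use (a) in this form: if $K$ is achievable, $x\in K_i^\downarrow$, and $P_k(x)\in K_k$, then $x\in K_i$.

It turns out that a framework can tolerate only the following words in an excess.

**Definition 3 (Indispensable words).** A word $x\in L_i$ is *indispensable* if every $N\in\mathcal O$ with $P_k(x)\in N_k$ satisfies $x\in N_i$. The set of these words is denoted by $I_i$.

An *idle event* of $G_i$ is an event of $(\Sigma_i\cap E)\setminus\Sigma_k$ that labels a self-loop at every state of $G_i$.

**Lemma 4.** *A word $x\in L_i$ is indispensable if and only if $\{P_k(x)\}^\downarrow\not\subseteq P_k(V_i^x)$. Always $U_i\subseteq I_i$, and equality holds if $G_i$ has an idle event.*

*Proof.* Let $T=\{P_k(x)\}^\downarrow$. If $N\in\mathcal O$, $P_k(x)\in N_k$, and $x\notin N_i$, then $N_i\subseteq V_i^x$, and so $T\subseteq N_k\subseteq P_k(V_i^x)$.

Conversely, assume that $T\subseteq P_k(V_i^x)$. The languages $V_i^x\parallel T$ and $L_j\parallel T$, $j\ne i$, are admissible by Lemma 17, and all of them project onto $T$. Their product belongs to $\mathcal O$ and shows that $x\notin I_i$.

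If $x\in U_i$, then $V_i^x=\emptyset$, so $x\in I_i$. Now let $e$ be an idle event and $x\notin U_i$. If $e$ occurs in $x$, then it occurs in $d(x)$, and $V_i^x$ contains all words of $L_i$ without $e$. Otherwise, $d(x)$ is nonempty and does not begin with $e$, so $V_i^x$ contains all words of $L_i$ that begin with $e$. In both cases $P_k(V_i^x)=L_k$, and hence $x\notin I_i$. ∎

An *exemption* is a tuple $D=(D_1,\dots,D_n)$ such that $D_i\subseteq I_i$ and $\bigcap_iP_k(D_i)=\emptyset$. It defines the class of specifications
$$\mathcal C_D=\{K\mid \Delta_i(K)\subseteq D_i\ \text{ and }\ D_i\parallel K_k\subseteq K_i\ \text{ for all }i\}.$$
The exemption with all $D_i$ empty defines $\mathcal R$.

**Theorem 5.** *For every plant, each class $\mathcal C_D$ is a framework, and each framework is contained in some $\mathcal C_D$.*

*Proof.* Let $K\in\mathcal C_D$. A word of $\Delta_i(K)$ whose projection is in $K_k$ would belong to $D_i\parallel K_k\subseteq K_i$, which is impossible. Thus (a) holds, and (b) follows from $\Delta_i(K)\subseteq D_i$. Hence $K$ is achievable. We have $\mathcal O\subseteq\mathcal C_D$ because $D_i\subseteq I_i$. If $K$ is the join of languages $K^\alpha\in\mathcal C_D$, then
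$$\Delta_i(K)\subseteq\bigcup_\alpha\Delta_i(K^\alpha)\subseteq D_i,\qquad D_i\parallel K_k=\bigcup_\alpha (D_i\parallel K_k^\alpha)\subseteq K_i.$$
So $\mathcal C_D$ is a framework.

Conversely, let $\mathcal C$ be a framework, and put $D_i=\bigcup_{M\in\mathcal C}\Delta_i(M)$. Take $M,N\in\mathcal C$ and $x\in\Delta_i(M)$ with $P_k(x)\in N_k$. The join $J=M\vee N$ is achievable, $x\in J_i^\downarrow$, and $P_k(x)\in J_k$. By (a), $x\in M_i\cup N_i$, and therefore $x\in N_i$. This proves $D_i\parallel N_k\subseteq N_i$ for all $N\in\mathcal C$. Taking $N\in\mathcal O$ gives $D_i\subseteq I_i$.

Suppose that $t\in\bigcap_iP_k(D_i)$. For each $i$, choose $M^i\in\mathcal C$ with $t\in P_k(\Delta_i(M^i))$. By (a), $t\notin M_k^i$. The join $J=\bigvee_iM^i\in\mathcal C$ then satisfies $t\notin J_k$ and $t\in P_k(J_i^\downarrow)$ for all $i$, contrary to (b). Hence $D$ is an exemption and $\mathcal C\subseteq\mathcal C_D$. ∎

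A plant need not have a greatest framework. Let $L(G_i)=\overline{\{c_iu\}}$ for $i=1,2$, with full observation, $\Sigma_c=\{c_1,c_2\}$, and $\Sigma_k=\{u\}$. Then $\mathcal R=\{\emptyset,\{\varepsilon\},L\}$. Either $\{\varepsilon,c_1\}$ or $\{\varepsilon,c_2\}$ can be added to $\mathcal R$, but not both, because their join is not achievable. We now define a class that involves no such choice.

**Definition 6 (Weak conditional controllability and normality).** A specification $K$ is *weakly conditionally controllable and normal* if it is empty, or if

1. $K_i\cup U_i$ is controllable and normal with respect to $L_i$ for all $i$, and
2. $\parallel_i(K_i\cup U_i)=K$.

The class of these specifications is denoted by $\mathcal W$.

If $K\neq\emptyset$, then $U_i\subseteq K_i^\downarrow$, so condition 1 says that $K_i^\downarrow=K_i\cup U_i$. Hence $K\in\mathcal W$ if and only if $K$ is achievable and $\Delta_i(K)\subseteq U_i$ for all $i$.

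**Theorem 7.** *For every plant, $\mathcal W$ is a framework containing $\mathcal R$, and $\mathcal W=\mathcal R$ if and only if $P_k(U_1)=\dots=P_k(U_n)$. If $I_i=U_i$ for all $i$, in particular if every subsystem has an idle event, then $\mathcal W$ contains every framework.*

*Proof.* Let $T_0=\bigcap_iP_k(U_i)$ and $D_i=\{x\in U_i\mid P_k(x)\notin T_0\}$. Then $D$ is an exemption, and $\mathcal C_D\subseteq\mathcal W$.

Let $K\in\mathcal W$ be nonempty. Condition 2 and (1) give $T_0\subseteq K_k$, so $\Delta_i(K)\subseteq D_i$ by (a). Since $D_i\subseteq K_i^\downarrow$, (a) also gives $D_i\parallel K_k\subseteq K_i$. Thus $\mathcal W=\mathcal C_D$ is a framework. It clearly contains $\mathcal R$.

If the languages $P_k(U_i)$ coincide, then all $D_i$ are empty and $\mathcal W=\mathcal R$. Otherwise, $M=\,\parallel_iU_i$ belongs to $\mathcal W$, but $M_i=U_i\parallel T_0\ne U_i=M_i^\downarrow$ for some $i$. Hence $M\notin\mathcal R$.

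The last claim follows from Theorem 5 and Lemma 4. ∎

A condition meant for all plants should not be affected by equipment that is never used.

**Definition 8 (Stability).** A *dormant device* is a generator over new events, all of whose nonempty words begin with a controllable and observable event. An *extension* $G^+$ of $G$ replaces each $G_i$ by $G_i\parallel H_i$, where the $H_i$ are dormant devices over disjoint alphabets, and keeps $\Sigma_k$. A family that assigns a framework $\mathcal C(G)$ to every plant is *stable* if $\mathcal C(G)\subseteq\mathcal C(G^+)$ for all extensions.

An extension leaves $L_k$ unchanged, and a specification for $G$ is one for $G^+$ with the same projections. If $x\in L_i^+$ contains a new event, then so does $d(x)$. By (2), the languages $U_i$ and $X^\downarrow$, for $X\subseteq L_i$, are therefore the same in $G$ and $G^+$. Consequently, membership of a specification for $G$ in $\mathcal O$, $\mathcal R$, or $\mathcal W$ does not change under extension.

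**Corollary 9.** *The family $\mathcal W$ is stable and contains every stable family of frameworks.*

*Proof.* Let $G^+$ add an idle event to every subsystem, and let $\mathcal C$ be stable. By Theorem 7, $\mathcal C(G)\subseteq\mathcal C(G^+)\subseteq\mathcal W(G^+)$. A specification for $G$ that belongs to $\mathcal W(G^+)$ belongs to $\mathcal W(G)$. ∎

## 4. Distributed computation of supervisors

A synthesis procedure need not compute the supremum of any framework. We now require only that loosening the specification never removes behavior from the result.

### 4.1. Most permissive monotone methods

**Definition 10 (Methods).** A *method* for a plant maps every specification $K$ to an achievable specification $F(K)\subseteq K$ so that

1. $K\subseteq K'$ implies $F(K)\subseteq F(K')$, and
2. $F(N)=N$ for all $N\in\mathcal O$.

A family of methods $F_G$ is *stable* if $F_G(K)\subseteq F_{G^+}(K)$ for all extensions and all specifications $K$ for $G$.

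The operator $\sup\mathcal C$ of a framework is a method. So is the product $\Pi(K)=\,\parallel_i\operatorname{supCN}(K_i)$ of [1, 2]. The families $\sup\mathcal O$, $\sup\mathcal R$, $\sup\mathcal W$, and $\Pi$ are stable.

A word of $U_j\setminus K_j$ is a violation that subsystem $j$ cannot prevent, so another subsystem has to prevent it. A *guardian assignment* $\rho$ selects an index $\rho(j,x)\ne j$ for every $j$ and every $x\in U_j$. It does not depend on the specification. Define
$$B_i(K)=\{P_k(x)\mid x\in U_j\setminus K_j\text{ and }\rho(j,x)=i\text{ for some }j\},$$
$$F_\rho(K)=\ \parallel_i\operatorname{supCN}\big((K_i\cup U_i)\setminus P_k^{-1}(B_i(K))\big).\tag{3}$$

**Theorem 11.** *Every $F_\rho$ is a method. Conversely, let $F$ be a method, and assume that $I_i=U_i$ for all $i$ or that $F$ belongs to a stable family. Then there is a guardian assignment $\rho$ such that $F(K)\subseteq F_\rho(K)$ for all specifications $K$.*

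*Proof.* The language $F_\rho(K)$ is achievable by construction. It is monotone in $K$, because the $K_i$ grow and the $B_i(K)$ shrink as $K$ grows.

Let $w\in F_\rho(K)$ and $x=P_{j+k}(w)$. If $x\notin K_j$, then $x\in U_j\setminus K_j$. Hence $P_k(w)\in B_i(K)$ for $i=\rho(j,x)$, which the $i$th factor of (3) excludes. Therefore $F_\rho(K)\subseteq\,\parallel_jK_j=K$. If $N\in\mathcal O$ is nonempty, then $U_i\subseteq N_i$ and $B_i(N)=\emptyset$ for all $i$, so $F_\rho(N)=N$. Thus $F_\rho$ is a method.

For the converse, assume first that $I_i=U_i$ for all $i$. We begin by defining $\rho$. For $x\in U_j$, let $K^{j,x}$ be the product of $\{s\in L_j\mid x\text{ is not a prefix of }s\}$ and the languages $L_i$, $i\ne j$. Put $S=F(K^{j,x})$. We claim that some $i\neq j$ satisfies
$$P_k(x)\notin P_k(S_i^\downarrow).\tag{4}$$
This is trivial if $S=\emptyset$. Otherwise $x\in\Delta_j(S)$. Then $P_k(x)\notin S_k$ by (a), and by (b) there is an $i$ with $P_k(x)\notin P_k(\Delta_i(S))$. This $i$ differs from $j$ and satisfies (4). Let $\rho(j,x)$ be such an index.

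Now fix $K$ and put $M=F(K)$. If $x\in U_j\setminus K_j$, then $K\subseteq K^{j,x}$, and so $M\subseteq F(K^{j,x})$. By (4),
$$P_k(M_i^\downarrow)\cap B_i(K)=\emptyset\quad\text{for all }i.\tag{5}$$

Next, let $x\in M_i^\downarrow\setminus U_i$. Since $x\notin I_i$, there is an $N\in\mathcal O$ with $P_k(x)\in N_k$ and $x\notin N_i$. The achievable language $J=F(K\vee N)$ contains both $M$ and $F(N)=N$. Hence $x\in J_i^\downarrow$ and $P_k(x)\in J_k$. By (a), $x\in J_i\subseteq K_i\cup N_i$, so $x\in K_i$. We have shown that
$$M_i^\downarrow\subseteq K_i\cup U_i.\tag{6}$$
By (5) and (6), the admissible language $M_i^\downarrow$ is contained in the $i$th factor of (3). Thus $M\subseteq F_\rho(K)$.

Finally, let $F=F_G$ belong to a stable family. Add idle events to $G$ and apply the result to $F_{G^+}$. The sets $U_i$ and the admissible sublanguages of $L_i$ are the same in $G$ and $G^+$. Hence (3) has the same value in both plants for every specification for $G$, and $F_G(K)\subseteq F_{G^+}(K)\subseteq F_\rho(K)$. ∎

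The last paragraph also shows that an assignment depending only on $j$ gives a stable family. For two subsystems, there is only one assignment.

**Corollary 12.** *For $n=2$, the greatest stable family of methods is*
$$F^*(K)=\operatorname{supCN}\big((K_1\cup U_1)\setminus P_k^{-1}P_k(U_2\setminus K_2)\big)\ \parallel\ \operatorname{supCN}\big((K_2\cup U_2)\setminus P_k^{-1}P_k(U_1\setminus K_1)\big).$$
*If both subsystems have an idle event, then $F^*$ is the greatest of all methods for the plant.* ∎

In particular, $F^*(K)$ contains $\Pi(K)$ and $\sup\mathcal W(K)$. For regular $K$, it is regular and effectively computable, with one supCN computation per subsystem and no iteration between the subsystems.

The case of two subsystems is special.

**Proposition 13.** *There is a fully observed plant with three subsystems that has no greatest method. There is no greatest stable family of methods for $n=3$.*

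*Proof.* Let $L(G_1)=\overline{\{uf\}}$ and $L(G_i)=\overline{\{c_iu\}}$ for $i=2,3$, with $\Sigma_c=\{c_2,c_3\}$ and $\Sigma_k=\{u\}$. Let $K$ consist of the words of $L$ without $f$. Then $U_1\setminus K_1=\{uf\}$ and $U_2=U_3=\{\varepsilon\}$.

If $\rho(1,uf)=2$, then $F_\rho(K)=\{\varepsilon,c_3\}$. If $\rho(1,uf)=3$, then $F_\rho(K)=\{\varepsilon,c_2\}$. Both choices occur in stable families. An achievable language containing $c_2$ and $c_3$ contains $c_2c_3uf\notin K$. ∎

The construction of a coordinator in [1] enlarges $\Sigma_k$ whenever this is convenient. No method can make this step harmless.

**Proposition 14.** *There are two fully observed subsystems, an infinite language $K$, and an event $u$ with the following properties. For $\Sigma_k=\emptyset$, every method returns $K$. For $\Sigma_k=\{u\}$, the language $K$ is still achievable, but every method returns a subset of $\{\varepsilon\}$.*

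*Proof.* Let $L(G_1)=a^*$, $L(G_2)=\overline{\{cu\}}\parallel e^*$, $\Sigma_c=\{a,c,e\}$, and $K=a^*$, where $a$ and $e$ are idle events. For $\Sigma_k=\emptyset$, we have $K\in\mathcal O$.

For $\Sigma_k=\{u\}$, we have $K=L_1\parallel\{\varepsilon\}$, where the second factor is an admissible sublanguage of $L_2$. So $K$ is achievable. However, $K_1\cup U_1=a^*\cup\{u\}$ and $au\in L_1$, so the first factor of $F^*(K)$ is contained in $\{\varepsilon,u\}$. The second is contained in $K_2\cup U_2=\{\varepsilon\}$. Corollary 12 completes the proof. ∎

### 4.2. The postponed supervisor

The procedure of [1] first computes local supervisors and then restricts them on the coordinator alphabet. Its result is
$$\Pi(K)\parallel\operatorname{supCN}\Big(\bigcap_iP_k(\operatorname{supCN}(K_i))\Big).$$
This language belongs to $\mathcal O$ and contains every member of $\mathcal O$ below $K$. It therefore equals $\sup\mathcal O(K)$, cf. [2, Theorem 3]. We show that no procedure of this shape computes the suprema of a stable relaxation.

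Call a framework $\mathcal C$ *one-pass* if there are maps $A_i$, taking sublanguages of $L_i$ to languages over $\Sigma_{i+k}$, such that for every specification $K$ there is a $T\subseteq\Sigma_k^*$ with
$$\sup\mathcal C(K)=A_1(K_1)\parallel\dots\parallel A_n(K_n)\parallel T.$$
The maps may depend on the whole plant, and $T$ may depend on $K$ arbitrarily. The framework $\mathcal O$ is one-pass.

**Theorem 15.** *Let $\mathcal C$ be a stable family of one-pass frameworks. Then $\mathcal C(G)=\mathcal O(G)$ for every plant with $\Sigma_k\subseteq\Sigma_o$.*

*Proof.* Let $M\in\mathcal C(G)$ be nonempty. Form $G^+$ using devices with $L(H_i)=\overline{\{c_if_i\}}$, where $c_i\in E$ and $f_i$ is uncontrollable. We work in $G^+$. Since $\sup\mathcal C(L^+)=L^+$, we have $L_2^+\subseteq A_2(L_2^+)$.

Let $K$ be the specification with $K_1=M_1\cup c_1L_1$ and $K_i=L_i^+$ for $i\ge2$. It exists because these languages are prefix-closed and all project onto $L_k$. Put $S=\sup\mathcal C(K)$. By stability, $M\subseteq S$.

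If $c_1\in S_1$, then $c_1f_1\in S_1^\downarrow$, and (a) gives $c_1f_1\in S_1\subseteq K_1$, which is false. Hence $S_1\subseteq M_1$, and so $S_k=M_k$. The one-pass form and (1) now give
$$S_2=A_2(L_2^+)\parallel M_k\supseteq L_2^+\parallel M_k.$$

Let $t\in M_k$, and let $u$ be an uncontrollable event with $tu\in L_k$. Choose $su\in L_2$ with $P_k(s)=t$. Then $c_2s\in S_2$. By Corollary 9, $S_2\cup U_2$ is controllable, so it contains $c_2su$. This word is not in $U_2$, and therefore $tu\in S_k=M_k$.

Thus $M_k$ is controllable. It is normal because $\Sigma_k\subseteq\Sigma_o$. By Lemma 17, $L_i\parallel M_k$ is admissible, so it contains $M_i^\downarrow$. By (a), $\Delta_i(M)=\emptyset$ for all $i$. Hence $M\in\mathcal O$. ∎

In particular, neither $\mathcal R$ nor $\mathcal W$ is one-pass for all plants.

### 4.3. General plants and decidability

For a particular plant, there may be frameworks beyond $\mathcal W$, as the example after Theorem 5 shows. We ask whether one can recognize the plants for which the relaxation of [1] is already the weakest.

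**Theorem 16.** *The question whether every framework for a given plant is contained in $\mathcal R$ is decidable under full observation. It is undecidable under partial observation, even if $n=2$ and $\Sigma_c\subseteq\Sigma_o$.*

*Proof.* Call an achievable $M$ a *witness* if $\Delta_i(M)\subseteq I_i$ for all $i$ and some $\Delta_i(M)$ is nonempty. By Theorem 5, a member of a framework that is not in $\mathcal R$ is a witness. Conversely, the excesses of a witness $M$ form an exemption $D$ by (b), and $M\in\mathcal C_D$ by (a). Thus the answer is negative if and only if a witness exists.

*Full observation.* By Lemma 18, we can construct a generator with transition function $\delta_i$ and initial state $q_{i,0}$ that generates $L_i$ and marks $I_i$. For $t\in\Sigma_k^*$, an event $a$ *moves* the pair $(t,q)$ to $(tP_k(a),\delta_i(q,a))$, if the transition is defined.

Consider sets $X_{i,q}\subseteq\Sigma_k^*$, one for each $i$ and each state $q$ of the $i$th generator. Call $(t,q)$ *selected* if $t\in X_{i,q}$, and let $T=\bigcap_i\bigcup_qX_{i,q}$. We claim that a witness exists if and only if these sets can be chosen so that

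1. for each $i$, every selected pair is reachable from $(\varepsilon,q_{i,0})$ along a path of selected pairs;
2. uncontrollable events move selected pairs to selected pairs;
3. $X_{i,q}\subseteq T$ for every unmarked state $q$;
4. for some $i$ and $q$, there are $t\in X_{i,q}\cap T$ and an uncontrollable $u\in\Sigma_k$ such that $\delta_i(q,u)$ is defined and $tu\notin T$.

Given a witness $M$, select the pairs $(P_k(s),\delta_i(q_{i,0},s))$ with $s\in M_i^\downarrow$. Then $T=M_k$, and conditions 1–3 hold. Some $M_i$ is not controllable, so there are $s\in M_i$ and an uncontrollable $u$ with $su\in\Delta_i(M)$. By (a), $P_k(su)\notin T$, which gives condition 4.

Conversely, let $V_i$ consist of the words of $L_i$ all of whose prefixes lead to selected pairs. It is admissible by condition 2, and $P_k(V_i)=\bigcup_qX_{i,q}$ by condition 1. For $M=\,\parallel_iV_i$, we have $M_k=T$ and $\Delta_i(M)\subseteq\{s\in V_i\mid P_k(s)\notin T\}$. The last set is contained in $I_i$ by condition 3. Conditions 1 and 4 give a nonempty excess. This proves the claim.

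Conditions 1–4 are expressible in monadic second-order logic over the tree $\Sigma_k^*$ with its successor functions. This theory is decidable by Rabin's theorem [11].

*Partial observation.* We reduce from Post's correspondence problem [13]: given morphisms $g,h:A^*\to\Gamma^*$, with $A$ and $\Gamma$ disjoint, is there a $t\in A^+$ with $g(t)=h(t)$? Let $G_1$ and $G_2$ generate the prefix closures of
$$\big(\alpha\{b\,g(b)\mid b\in A\}^+\cup\beta\{b\,h(b)\mid b\in A\}^+\big)\#\,c\,u\qquad\text{and}\qquad A^+\#\{c',c''\}u,$$
respectively. Let $\Sigma_k=A\cup\{\#,u\}$ and $\Sigma_c=\{c,c',c''\}$. The unobservable events are $\alpha$, $\beta$, and those of $A$.

Then $L_k=\overline{A^+\#u}$ and $P_k(U_1)=P_k(U_2)=\overline{A^+\#}$, so $\mathcal W=\mathcal R$. Since no coordinator event is controllable, Lemma 4 says that $x\in I_i$ if and only if $P_k(V_i^x)\ne L_k$.

If $x\in L_2\setminus U_2$, then $V_2^x$ retains one of the alternatives $c'$ and $c''$. Hence $I_2=U_2$. If $x\in L_1\setminus U_1$, then $d(x)=z\#c$ for some $z\in\Gamma^*$. A word $t\#u\in L_k$ has two lifts in $L_1$, with observations $g(t)\#cu$ and $h(t)\#cu$. Hence $x\in I_1$ if and only if $g(t)=h(t)=z$ for some $t\in A^+$.

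If the instance has no solution, then $I_1=U_1$, and every framework is contained in $\mathcal W=\mathcal R$ by Theorem 7. If $t$ is a solution, put $z=g(t)$ and
$$M=\{x\in L_1\mid d(x)\in\{\varepsilon,z\#c\}\}\parallel U_2.$$
Both factors are admissible. We have $\Delta_2(M)=\emptyset$, while $\Delta_1(M)$ is the nonempty set of words of $L_1$ with observation $z\#cu$. These words are indispensable, so $M$ is a witness. ∎

### 4.4. Examples

The first example shows that $\mathcal W$ and $F^*$ improve the earlier constructions on an ordinary system. Let $G_1$ consist of two machines, and let $G_2$ be a one-place buffer:
$$L(G_1)=\overline{(au)^*}\parallel\overline{(bv)^*},\qquad L(G_2)=\overline{(urv)^*\{uu,uru\}}.$$
The controllable events $a$ and $b$ start the machines. The uncontrollable events $u$, $r$, and $v$ deposit, inspect, and remove a part. All events are observable, and $\Sigma_k=\{u,v\}$. The specification $K=L\parallel\overline{(uv)^*}$ forbids overflow.

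The buffer has no controllable event, so $U_2=L_2$ and $\operatorname{supCN}(K_2)=\emptyset$. Therefore $\Pi(K)$, $\sup\mathcal R(K)$, and the result of the postponed supervisor are all empty. On the other hand, $U_1=\{\varepsilon\}$ and $P_k(U_2\setminus K_2)=(uv)^*uu$. Hence $F^*(K)=\operatorname{supCN}(K_1)\parallel L_2$. This closed loop disables $a$ exactly when the buffer is occupied. It is the centralized optimum, and it belongs to $\mathcal W$.

The second example shows why we restrict ourselves to prefix-closed specifications. For $i=1,2$, let $G_i$ mark
$$\{p_ia,\ q_ib\}\cup\{p_i,q_i\}r_i\{a,b\},$$
and let it also generate the dead ends $\{p_i,q_i\}r_if_i$. All events are observable, only the $f_i$ are uncontrollable, and $\Sigma_k=\{a,b\}$.

The language $K=L_m(G_1\parallel G_2)$ and its prefix closure are conditionally decomposable. Its sublanguages $\{p_1a\}\parallel\{p_2a\}$ and $\{q_1b\}\parallel\{q_2b\}$ are solutions in the original framework. Local supervisors that permit both also permit $p_1q_2$. After this word, they either deadlock or enable some $r_i$, which may be followed by $f_i$. Thus no monotone method that extends the original framework can always return a nonblocking closed loop.

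## 5. Conclusion

For prefix-closed specifications and supervisors that disable only observable events, we have found the weakest stable relaxation of coordination control. The conditions of [1] can be weakened on the words that a subsystem cannot prevent, and nowhere else. They are already the weakest stable conditions exactly for the plants in which these words have the same projection onto the coordinator alphabet in all subsystems.

For two subsystems, $F^*$ is the most permissive stable monotone method that extends the original framework. For more subsystems, the remaining freedom is the choice of guardians. A procedure that is not dominated by any $F_\rho$ must give up monotonicity, stability, or some solution of the original framework. The exact complexity of the decidable case of Theorem 16 is left open.

## Appendix. Auxiliary results

**Lemma 17.** *Formula (2) holds in $L_i$ and in $L_k$. Unions and intersections of admissible languages are admissible, and*
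$$\operatorname{supCN}(X)=L_i\setminus Q^{-1}\big(d(L_i\setminus X)\,\Sigma_o^*\big)\quad\text{for }X\subseteq L_i.$$
*If $T\subseteq L_k$ is admissible, then so is $L_i\parallel T$.*

*Proof.* The right-hand side of (2) contains $X$. It is admissible because $d(x)$ depends only on $Q(x)$, is unchanged when an uncontrollable event is appended, and is replaced by a prefix when $x$ is.

Let $V\supseteq X$ be admissible, and let $d(x)$ be a prefix of $Q(s)$ with $s\in X$. Write $x=x'v$, where $Q(x')=d(x)$ and $v$ contains no event of $E$. Some prefix of $s$ has observation $d(x)$, so $x'\in V$ by normality. Each event of $v$ is uncontrollable or unobservable, so $x\in V$. This proves (2).

Closure under unions and intersections is immediate from the definition. Hence $\operatorname{supCN}(X)=\{s\in L_i\mid\{s\}^\downarrow\subseteq X\}$, which is the stated formula. Since $d$ is computed by a finite transducer, the formula is effective on regular languages.

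Finally, $L_i\parallel T$ is prefix-closed. It is controllable because $P_k(L_i)=L_k$ and $T$ is controllable. It is normal because $Q(s)=Q(s')$ implies $Q(P_k(s))=Q(P_k(s'))$ and $T$ is normal. ∎

**Lemma 18.** *Under full observation, $I_i$ is regular and effectively computable.*

*Proof.* Let $x\in L_i$ and $y=d(x)$. Then $x$ is $y$ followed by uncontrollable events. By Lemma 4, $x\in I_i$ if and only if some $t\in\{P_k(x)\}^\downarrow$ has only lifts beginning with $y$. Such a $t$ begins with $P_k(y)$, and its remaining events are uncontrollable by (2). Conversely, every word of $L_k$ of this form belongs to $\{P_k(x)\}^\downarrow$.

Fix a generator for $L_i$. For $y\in L_i$, let $Y(y)$ be the set of states reached by the lifts of $P_k(y)$. Let $Z(y)$ be the set reached by those lifts that do not begin with $y$. For a set $Y$ of states and $a\in\Sigma_k$, let $Y\cdot a$ be the set reached from $Y$ by $a$ followed by any word over $\Sigma_i\setminus\Sigma_k$. For $a\notin\Sigma_k$, let $Y\cdot a=Y$. Extend this operation to words.

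Let $v\in\Sigma_k^*$ be nonempty. A lift of $P_k(y)v$ begins with $y$ if and only if its part preceding the first event of $v$ does. It follows that $x\in I_i$ if and only if, for $y=d(x)$,
$$Y(y)\cdot v\ne\emptyset\ \text{ and }\ Z(y)\cdot v=\emptyset\quad\text{for some }v\in(\Sigma_k\setminus\Sigma_c)^*.\tag{7}$$
It also follows that
$$Y(ya)=Y(y)\cdot a,\qquad Z(ya)=Z(y)\cdot a\ \cup\ R,$$
where $R$ is the set of states reached from the state of $y$ by the words that project to $P_k(a)$ and do not begin with $a$.

A finite automaton reading $y$ can therefore maintain the state of $y$ and the sets $Y(y)$ and $Z(y)$. Condition (7) is decidable from these sets by the subset construction. To recognize $I_i$, the automaton also stores the truth value of (7) at the most recent controllable event, or at the empty word if there has been none. ∎
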